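\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\BREV}{\mathrm{BREV}}
\newcommand{\PREV}{\mathrm{PREV}}
\newcommand{\ORD}{\mathrm{ORDERED}}
\newcommand{\REST}{\mathrm{REST}}

\title{Approximately Optimal Mechanisms for a Buyer\\ with Independent Complements of Any Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $m$ items to one buyer. The buyer has independent values for a known collection of activities, each of which requires a set of items (a hyperedge). Eden, Feldman, Friedler, Talgam-Cohen and Weinberg showed that the better of selling separately and bundling is a $\Theta(d)$-approximation to the optimal revenue. Here $d$ is the largest number of hyperedges that share an item, and it can be exponential in $m$. We remove the dependence on $d$. The better of bundling and posting one price per hyperedge, with the buyer limited to one purchase, is an $11$-approximation for every hypergraph, even when activities substitute for one another.

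When there are no substitutes, we show that the problem has a sharp threshold at $2$. For every fixed $\eps>0$, a $(2+\eps)$-approximate menu of lotteries can be computed in polynomial time if hyperedges have bounded size, and in quasi-polynomial time in general. A $(2-\eps)$-approximation is NP-hard to compute once the size bound is a large enough constant. It can also require $2^{\Omega(m)}$ menu options, even if all hyperedges are pairs and $d$ is a constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

The revenue-optimal way to sell several items to one buyer may use lotteries, and it is hard to compute even when the buyer is additive and her item values are independent~\cite{DDT14}. For such a buyer, approximation removes these difficulties in two ways. First, a very simple mechanism earns a constant fraction of the optimum: the better of pricing the items separately and pricing only the grand bundle~\cite{BILW14}. This remains true for subadditive buyers~\cite{RW15}. Second, a seller who accepts lotteries can compute, in polynomial time, a short menu that earns $99\%$ of the optimum from an additive buyer~\cite{LSX26}.

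This paper asks what survives of these two facts when items are complements. We show that the first survives with a different simple mechanism. In the second, $99\%$ becomes one half.

\paragraph{Buyers with Complements.}
We work in the model of Eden, Feldman, Friedler, Talgam-Cohen and Weinberg~\cite{EFFTW}. The buyer cares about \emph{activities}, and each activity requires a known set of items, called a \emph{hyperedge}. A camera suffices for snapshots. Photographing birds takes the camera and a long lens, and photographing the moon takes both of these and a tripod. The buyer's values for different activities are independent. With \emph{pure complements}, a bundle is worth the sum of the values of the activities that it enables. In the general model, activities may also be substitutes.

The \emph{degree} $d$ is the largest number of hyperedges that contain one item. Eden et al.\ prove that the better of selling separately and bundling is a $(4d+16)$-approximation, and that these two mechanisms can lose a factor $\Omega(d)$. The degree can be as large as $2^{m-1}$, and it can be linear in $m$ even when all hyperedges are pairs. Their lower bound leaves open whether a large degree defeats every simple mechanism, or only these two.

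\paragraph{Main Results.}
A \emph{package pricing} posts one price for each hyperedge and lets the buyer purchase at most one hyperedge. It uses no lotteries, and the buyer chooses by reading through a list. All of our results are for one buyer with independent hyperedges.

\begin{enumerate}
\item \emph{A constant for every degree} (Theorem~\ref{thm:simple}). The better of package pricing and bundling is an $11$-approximation to the optimal revenue. This holds for every hypergraph, and it allows any subadditive interaction among the activities. Given a near-optimal price for the grand bundle and its revenue, the package prices come from one minimum cut computation.

\item \emph{A factor $2+\eps$ for pure complements} (Theorem~\ref{thm:two}). For every fixed $\eps>0$ and every degree, a $(2+\eps)$-approximate menu of lotteries can be computed in polynomial time if hyperedges have bounded size. Without a size bound, the time and the menu size are quasi-polynomial.

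\item \emph{The factor $2$ is optimal} (Theorems~\ref{thm:hard} and~\ref{thm:menu}). For pure complements and every $\eps>0$, a $(2-\eps)$-approximation is NP-hard, with hyperedges whose size is a constant depending on $\eps$. Unconditionally, it can require exponentially many menu options, even when all hyperedges are pairs and $d=O(1/\eps^2)$.
\end{enumerate}

So the worst-case loss that pure complements force on a seller who uses menus of quasi-polynomial size does not grow without bound with $d$. It approaches $2$ at large constant degree and never exceeds $2+\eps$.

\paragraph{Our Techniques.}
Eden et al.\ compare the optimal revenue with the revenue from charging separately for each activity. When one hyperedge contains another, no seller can do this freely, because the buyer can purchase the larger set and use only the smaller one. Their benchmark can therefore exceed the optimal revenue itself by a factor $\Omega(d)$ (Observation~\ref{obs:chain}), and no analysis against it can remove $d$.

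We use a benchmark in which prices must increase along inclusions. To prove that it bounds the optimum, we first replace the buyer by one who wants only her most valuable activity. Bundling pays for the error in this step. We then turn an arbitrary menu of lotteries into prices, by intersecting the utility curves of all hyperedges with one random ray through the origin. Using the same ray for all hyperedges keeps the prices in order along every chain, however long.

For the factor $2+\eps$, we split the buyer's values into a few heavy ones and many light ones. Bundling collects the total of the light values. The heavy values define a small linear program, because a buyer who cares about few hyperedges need only be given unions of those hyperedges. However, such a union may contain many light hyperedges, and the buyer will look through the menu for the union that best matches her light values. We choose the gap between heavy and light so that this search gains her almost nothing.

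Both lower bounds use a buyer who has common low values on some hyperedges and rare high values on others. The seller can collect both only by offering bundles that contain the first kind and avoid the second. We make it NP-hard to find such a bundle, or we make exponentially many of them necessary.

\subsection{Related Work}

\paragraph{Multi-Dimensional Auction Design.}
Simple mechanisms with constant guarantees are known for unit-demand~\cite{CHK07}, additive~\cite{BILW14} and subadditive~\cite{RW15,CZ17} buyers with independent items. We use several ideas from this literature. The split into a favorite coordinate and the rest follows~\cite{CDW16}, and the split into light and heavy values follows the core--tail decomposition of~\cite{LY13}. Discounting a menu to make it robust is an argument of Nisan (see~\cite{BBHM05,CHK07}). Simulating part of the buyer's value and refunding it is due to Hart and Nisan~\cite{HN17}.

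For an additive buyer, Lin, Shi and Xie~\cite{LSX26} give a polynomial-time approximation scheme whose menus have $m+O_\eps(1)$ options. Like them, we discard a band of intermediate values. Our lower bounds show that neither their running time nor their menu size can extend to complements.

\paragraph{Agents with Complements.}
Abraham et al.~\cite{ABDR12} study welfare for hypergraph valuations. The closest work to ours is~\cite{EFFTW}, discussed above. Cai, Devanur, Goldner and McAfee~\cite{CDGM19} study revenue in a different model, where complementarities are proportional to the item values. Their guarantee is constant for pairs, and otherwise grows with the smaller of the degree and the hyperedge size.

Optimal mechanisms for a buyer who wants a single set are studied in~\cite{FGKK16,DGSSW20}. The ordering of utility curves along inclusions appears there, as does the idea of giving a buyer only the set she asks for. The test in our hardness proof adapts V.~Feldman's proof that agnostic learning of monomials is hard~\cite{Fel06,FGKP09}.

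\subsection{Discussion and Future Work}
Package pricing relies on the seller's ability to limit the buyer to one purchase, as does the optimum with which we compare it. We do not treat multiple buyers.

Two gaps remain. For pure complements with hyperedges of unbounded size, we place the best polynomial-time factor between $2$ and $11$ (assuming $\mathrm{P}\ne\mathrm{NP}$), and we reach $2+\eps$ only in quasi-polynomial time. When substitutes are present, we place the best factor for menus of polynomial size in the same range.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Buyer Valuations.}
Let $M$ be a set of $m$ items and let $E$ be a family of nonempty subsets of $M$, the hyperedges. The buyer has an independent private signal $x_T$, with finite support, for each $T\in E$. Her value $g(F)$ for a collection $F\subseteq E$ of activities is a function of $(x_T)_{T\in F}$ alone. For all signals, $g(\emptyset)=0$, $g$ is monotone, and $g(F\cup F')\le g(F)+g(F')$. Her value for a bundle $S\subseteq M$ is
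\[
v(S)=g(\{T\in E: T\subseteq S\}).
\]
We call such a buyer \emph{subadditive over independent hyperedges}. The function $v$ itself need not be subadditive. The \emph{weight} of $T$ is $w(T)=g(\{T\})$.

The model of~\cite{EFFTW} is the case $g(F)=\max_{C\in\mathcal C}\sum_{T\in F,\,T\subseteq C}x_T$, where $x_T\ge0$ and $\mathcal C$ is a downward-closed family. The model of~\cite{RW15} is the case in which all hyperedges are singletons.

\paragraph{Pure Complements.}
For a vector $y\in\mathbb R^E$, write $v_y(S)=\sum_{T\in E,\,T\subseteq S}y(T)$. The buyer has \emph{pure complements} if $g(F)=\sum_{T\in F}w(T)$, so that $v=v_w$. In computational statements, the input lists $E$ and the distribution of each $w(T)$ in rational numbers. We write $N$ for the total size of these supports and $k$ for the largest size of a hyperedge.

\paragraph{Menus and Revenue.}
A \emph{menu} is a finite set of options $(\Lambda,p)$, where $\Lambda$ is a random bundle and $p$ is a price. It always includes $(\emptyset,0)$. We write $v(\Lambda)$ for the expected value of $\Lambda$. The buyer picks an option that maximizes $v(\Lambda)-p$, breaking ties toward higher prices. Let $\REV$ be the largest expected payment over all menus. This is the optimal revenue of a truthful, individually rational mechanism. A menu is an \emph{$\alpha$-approximation} if it earns at least $\REV/\alpha$.

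We may assume that prices are nonnegative. If the lowest price is $-a<0$, add $a$ to all prices and restore $(\emptyset,0)$. Each buyer's previous choice remains optimal.

\paragraph{Simple Mechanisms.}
Let $V=v(M)$. Bundling earns $\BREV=\max_t t\Pr[V\ge t]$. We abbreviate this by $B$ and assume $B>0$. A package pricing is a menu whose other options are $(T,p_T)$ for $T\in E$, where $p_T=\infty$ means that $T$ is not offered. Let $\PREV$ be the best revenue of a package pricing.

\paragraph{Basic Tools.}
The next four lemmas are proved in Appendix~\ref{app:tools}. The first is the usual discounting argument.

\begin{lemma}\label{lem:discount}
Fix a menu, two valuations $v,v'$ and $\eps\in(0,1)$. Suppose that the numbers $v(\Lambda)-v'(\Lambda)$, over the options of the menu, lie in an interval of length $\Delta$, and that $v$ pays $p$. If all prices are multiplied by $1-\eps$, then $v'$ pays at least $(1-\eps)(p-\Delta/\eps)$.
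\end{lemma}

The \emph{favorite} hyperedge $A$ is the one of largest weight, with ties broken in a fixed order. Let $X=w(A)$ and $Y=g(E\setminus\{A\})$. Monotonicity and subadditivity of $g$ give
\begin{equation}\label{eq:sandwich}
0\le v(S)-X\cdot\ind[A\subseteq S]\le Y\qquad\text{for all }S\subseteq M.
\end{equation}
By definition $\Pr[V\ge t]\le B/t$. Removing the favorite squares this tail bound, as in the inequality of Hoffmann-J{\o}rgensen~\cite{HJ74}.

\begin{lemma}\label{lem:tail}
For all $t>0$, $\Pr[Y\ge t]\le(3B/t)^2$.
\end{lemma}

\begin{lemma}\label{lem:max}
Let $c\in[0,\tau]^E$ have independent coordinates and mean $\bar c$. For any random bundles $\Lambda_1,\dots,\Lambda_D$, fixed in advance, and any $\xi\in(0,1]$,
\[
\E\max_i|v_c(\Lambda_i)-v_{\bar c}(\Lambda_i)|\le\frac{\tau\ln(2D)}{\xi}+\xi\|\bar c\|_1 .
\]
\end{lemma}

\begin{lemma}\label{lem:bundle}
For pure complements and any integer $1/\eps\ge4$, one can compute a number $\beta\ge(1-2\eps)B$ and a price for the grand bundle that earns at least $\beta$, in time polynomial in the input length and $1/\eps$.
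\end{lemma}

\section{Our Ordered Benchmark and Main Theorem Statements}\label{sec:benchmark}

Call a price vector $(p_T)_{T\in E}$ \emph{ordered} if $p_T\le p_{T'}$ whenever $T\subseteq T'$. For a price floor $L>0$, define
\[
\ORD(L)=\max\Big\{\sum_{T\in E}p_T\Pr[w(T)\ge p_T]\ :\ p\in[L,\infty]^E\text{ is ordered}\Big\},
\]
where an infinite price contributes zero. For $\eps\in(0,1)$, define
\[
\REST(L,\eps)=\E\big[\min\{V,\ \max\{Y/\eps,\ L+Y\}\}\big].
\]

\begin{proposition}\label{prop:benchmark}
For a buyer who is subadditive over independent hyperedges, and for all $L>0$ and $\eps\in(0,1)$,
\[
\REV\le\frac{e}{1-\eps}\,\ORD(L)+\REST(L,\eps).
\]
\end{proposition}

We prove this in Section~\ref{sec:rounding}. In Section~\ref{sec:bounding} we cover the first term by package pricing and the second by bundling, which gives our first theorem.

\begin{theorem}\label{thm:simple}
For a buyer who is subadditive over independent hyperedges, and for every hypergraph,
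\[
\REV\le4\,\PREV+7\,\BREV\le11\max\{\PREV,\BREV\}.
\]
Given the distributions of the weights, a number $\beta\ge0.99B$ and a bundle price that earns at least $\beta$, an $11$-approximate package pricing or bundle price can be found in polynomial time. For pure complements, the distributions alone suffice.
\end{theorem}

Our second theorem does not use the benchmark. It is proved in Section~\ref{sec:two}.

\begin{theorem}\label{thm:two}
Fix $\eps>0$. For a buyer with pure complements and independent weights, a deterministic algorithm outputs an explicit menu that earns at least $\REV/(2+\eps)$. For every fixed $k$, it runs in polynomial time. For unrestricted $k$, it runs in time $\exp\big((\log N)^{O(1/\eps^2)}\big)$ times a polynomial in the input length.
\end{theorem}

\section{From Lotteries to Ordered Prices}\label{sec:rounding}

We begin with buyers who want one hyperedge. Given a menu, let $\rho_T(x)$ be the payment of the buyer whose valuation is $S\mapsto x\cdot\ind[T\subseteq S]$.

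\begin{lemma}\label{lem:round}
For every menu with nonnegative prices, there is a random ordered vector $q\in[0,\infty]^E$ such that
\[
\E\big[q_T\cdot\ind[q_T\le x]\big]\ge\rho_T(x)/e\qquad\text{for all }T\in E\text{ and }x>0.
\]
\end{lemma}

\begin{proof}
For $x\ge0$, let $u_T(x)=\max_{(\Lambda,p)}\{x\Pr[T\subseteq\Lambda]-p\}$ be the utility of this buyer. The function $u_T$ is convex and piecewise linear, its slopes lie in $[0,1]$, and $u_T(0)=0$. Hence
\[
u_T(x)=\sum_j\lambda_j(x-a_j)^+
\]
for some $a_j\ge0$ and $\lambda_j>0$, depending on $T$, with $\sum_j\lambda_j\le1$. The option chosen at $x$ defines a supporting line of $u_T$, so its slope $\Pr[T\subseteq\Lambda]$ is at most the right derivative $\sum_{a_j\le x}\lambda_j$. Therefore
\begin{equation}\label{eq:payment}
\rho_T(x)\le x\sum_{a_j\le x}\lambda_j-u_T(x)=\sum_{a_j\le x}\lambda_ja_j .
\end{equation}

For $t>0$, let
\[
G_T(t)=\frac{u_T(et)}{et}=\sum_j\lambda_j\Big(1-\frac{a_j}{et}\Big)^+ .
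\]
This function is continuous and nondecreasing, with values in $[0,1]$. Draw one uniform $\theta\in(0,1)$ and set $q_T=\inf\{t>0:G_T(t)\ge\theta\}$ for every $T$, with $\inf\emptyset=\infty$.

If $T\subseteq T'$, then every bundle that contains $T'$ contains $T$. So $u_T\ge u_{T'}$, which gives $G_T\ge G_{T'}$ and $q_T\le q_{T'}$. Thus $q$ is ordered. Moreover, $\Pr[q_T\le t]=G_T(t)$ for $t>0$, so
\[
\E\big[q_T\ind[q_T\le x]\big]=\int_0^xt\,G_T'(t)\,dt
\ge\sum_{0<a_j\le x}\lambda_j\int_{a_j/e}^{a_j}\frac{a_j}{et}\,dt
=\frac1e\sum_{a_j\le x}\lambda_ja_j .
\]
Now apply~\eqref{eq:payment}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benchmark}]
Take an optimal menu with nonnegative prices, and let $p$ be the buyer's payment in it. Define $\rho_T$ using the same menu with all prices multiplied by $1-\eps$.

We always have $p\le V$. If $X<L$, then~\eqref{eq:sandwich} gives $p\le L+Y$. If $X\ge L$, then~\eqref{eq:sandwich} and Lemma~\ref{lem:discount} give $p\le\rho_A(X)/(1-\eps)+Y/\eps$. In both cases,
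\begin{equation}\label{eq:pointwise}
p\le\frac1{1-\eps}\sum_{T\in E}\rho_T(w(T))\,\ind[w(T)\ge L]+\min\{V,\max\{Y/\eps,L+Y\}\}.
\end{equation}

Apply Lemma~\ref{lem:round} to the discounted menu, drawing $q$ independently of the buyer, and set $p_T=\max\{L,q_T\}$. These prices are ordered. For $x\ge L$ we have $p_T\ind[p_T\le x]\ge q_T\ind[q_T\le x]$. Hence
\[
\ORD(L)\ge\sum_T\E\big[p_T\ind[p_T\le w(T)]\big]\ge\frac1e\sum_T\E\big[\rho_T(w(T))\,\ind[w(T)\ge L]\big].
\]
Taking expectations in~\eqref{eq:pointwise} completes the proof.
\end{proof}

\section{Bounding ORDERED and REST}\label{sec:bounding}

The benchmark credits each hyperedge with a sale whenever its weight reaches its price, although the buyer makes only one purchase. A high floor makes the difference small.

\begin{lemma}\label{lem:ordered}
Prices that attain $\ORD(L)$ can be found with one minimum cut computation. As a package pricing, they earn at least $(1-B/L)\,\ORD(L)$.
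\end{lemma}

\begin{proof}
Let $z_1<\dots<z_n$ be the support points of the weights that are at least $L$, and let $z_{n+1}=\infty$. Write $R_T(z)=z\Pr[w(T)\ge z]$, with $R_T(\infty)=0$. Rounding all prices up to the grid $\{z_j\}$ keeps them ordered and lowers no $R_T(p_T)$. Encode grid prices by $y_{T,j}=\ind[p_T\le z_j]$ for $j\le n$. The constraints become $y_{T,j}\le y_{T,j+1}$, and $y_{T',j}\le y_{T,j}$ for $T\subseteq T'$. The objective becomes $\sum_{T,j}y_{T,j}(R_T(z_j)-R_T(z_{j+1}))$. This is a maximum-weight closure problem, which reduces to minimum cut~\cite{Pic76}.

For the revenue, let $\mathcal G_T$ be the event that $w(T)\ge p_T$ and $g(E\setminus\{T\})<L$. The two conditions are independent, and $g(E\setminus\{T\})\le V$. So
\[
\Pr[\mathcal G_T]\ge(1-B/L)\Pr[w(T)\ge p_T].
\]
On $\mathcal G_T$, the hyperedge $T$ is the only one with weight at least $L$, so these events are disjoint. Also on $\mathcal G_T$, the package $T$ gives nonnegative utility, while a package that does not contain $T$ is worth less than $L$ and gives negative utility. The buyer therefore purchases a package that contains $T$. Since prices are ordered, she pays at least $p_T$. Summing over $T$ proves the claim.
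\end{proof}

\begin{lemma}\label{lem:rest}
$\REST(70B,\,0.3)\le(2+\ln100)B\le6.61B$.
\end{lemma}

\begin{proof}
Let $W=\min\{V,\max\{Y/0.3,\ 70B+Y\}\}$. Since $W\le V$, we have $\Pr[W\ge t]\le B/t$. If $t\ge100B$, then $W\ge t$ implies $Y\ge0.3t$, and Lemma~\ref{lem:tail} gives $\Pr[W\ge t]\le(10B/t)^2$. Thus
\[
\E W\le B+\int_B^{100B}\frac Bt\,dt+\int_{100B}^\infty\frac{100B^2}{t^2}\,dt=(2+\ln100)B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Proposition~\ref{prop:benchmark} and Lemma~\ref{lem:rest} give
\begin{equation}\label{eq:numbers}
\REV\le3.89\,\ORD(70B)+6.61B.
\end{equation}
Let $0.99B\le\beta\le B$, and put $\beta'=0.98\,\ORD(70\beta)$. Lemma~\ref{lem:ordered} with $L=70\beta$ finds a package pricing that earns at least $\beta'$. Lowering the floor cannot decrease $\ORD$, so~\eqref{eq:numbers} gives $\REV\le4\beta'+7\beta$. This proves the inequality. The algorithm outputs the package pricing if $\beta'\ge\beta$, and the bundle price otherwise. For pure complements, Lemma~\ref{lem:bundle} supplies $\beta$ and the bundle price.
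\end{proof}

We can now see why a different benchmark was needed. The benchmark of~\cite{EFFTW} includes a term SINGLE, the expected positive part of the ironed virtual value of the favorite hyperedge.

\begin{observation}\label{obs:chain}
There are buyers with pure complements of degree $d$ for whom $\mathrm{SINGLE}\ge\Omega(d)\cdot\REV$.
\end{observation}

\begin{proof}
For $j\le d$, let $T_j=\{1,\dots,j\}$ have weight $2^{-j}$ with probability $2^j\delta$, and weight $0$ otherwise. Let $\delta\to0$. The top of a support is its own virtual value, so $\mathrm{SINGLE}=\E X=d\delta-O(\delta^2)$. Given ordered prices, let $j$ be the last index with $p_{T_j}\le2^{-j}$, if there is one. The sum in $\ORD$ is then at most $2^{-j}\sum_{i\le j}2^i\delta\le2\delta$. Similarly $B\le2\delta+O(\delta^2)$, since two weights are positive with probability $O(\delta^2)$. By~\eqref{eq:numbers}, $\REV\le21\delta+O(\delta^2)$.
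\end{proof}

\section{A Factor of Two for Pure Complements}\label{sec:two}

In this section $v=v_w$. We prove a guarantee of $2+O(\eps)$, with absolute constants in the $O(\cdot)$, and Theorem~\ref{thm:two} follows by rescaling $\eps$. Assume that $1/\eps$ is a large integer, and put $\xi=\eps^2$. For a random weight vector $y$, let $\REV(y)$ be the optimal revenue from $v_y$.

Compute $\beta$ by Lemma~\ref{lem:bundle}, and choose units so that $\beta=1$. Then $1\le B\le1/(1-2\eps)\le2$. The sum $\sum_T\min\{w(T),B\}$ is at most $V$. If its mean is $\mu$, its variance is at most $B\mu$. By Chebyshev's inequality, the bundle price $\mu/2$ earns at least $(\mu/2)(1-4B/\mu)$. This is at most $B$, so
\begin{equation}\label{eq:mass}
\sum_T\E\min\{w(T),B\}\le6B\le12 .
\end{equation}

\subsection{Separating Heavy and Light Weights}

For an integer $K\ge1$, let $\mathcal S_K$ be the family of unions of at most $K$ hyperedges. It has at most $(N+1)^K$ members. Each member has at most $Kk$ items, so it contains at most $(Kk+1)^k$ hyperedges. We will use whichever of these two bounds is more helpful. Define
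\[
\Gamma(K)=\min\big\{K\lceil\log_2(2N+2)\rceil,\ (Kk+1)^k\big\}\ge K,
\]
and set
\begin{equation}\label{eq:scales}
t_0=1,\qquad K_j=\Big\lceil\frac{12}{\xi^2t_j}\Big\rceil,\qquad t_{j+1}=\frac{\xi^2}{\Gamma(K_j)}\le\frac{\xi^4t_j}{12}.
\end{equation}
The intervals $(t_{j+1},t_j]$ for $0\le j<1/\xi$ are disjoint and lie in $(0,B]$. By~\eqref{eq:mass}, one of them satisfies
\[
\sum_T\E\big[w(T)\,\ind[t_{j+1}<w(T)\le t_j]\big]\le12\xi .
\]
The algorithm finds such a $j$. Write $t=t_j$, $\tau=t_{j+1}$ and $K=K_j$. Call a weight \emph{heavy} if it exceeds $t$. We define two random vectors.

\begin{itemize}
\item The vector $h$ keeps the $K$ largest heavy weights, or all of them if there are fewer, and is zero elsewhere. Ties are broken in the fixed order.
\item The vector $c$ has $c(T)=w(T)\ind[w(T)\le\tau]$ when $w(T)$ is not heavy. When $w(T)$ is heavy, $c(T)$ is a fresh draw from the law of $w(T)\ind[w(T)\le\tau]$ conditioned on $w(T)\le t$. If $w(T)$ is always heavy, then $c(T)=0$.
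\end{itemize}

The law of $c(T)$ is the same given any value of $w(T)\ind[w(T)>t]$. So $c$ is independent of $h$, and it has independent coordinates in $[0,\tau]$. Let $\bar c=\E c$, $\gamma=\|\bar c\|_1$ and $\delta=\|w-h-c\|_1$.

\begin{lemma}\label{lem:split}
We have $\E\delta\le25\xi$ and $\gamma\le13$. Moreover,
\[
\E\max_{S\in\mathcal S_K}|v_c(S)-v_{\bar c}(S)|\le14\xi .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:mass}, the expected number of heavy weights is at most $12/t$. There are three contributions to $\E\delta$. The weights in $(\tau,t]$ contribute at most $12\xi$. The fresh draws contribute at most $12\tau/t\le\xi$. Finally, $h$ omits a heavy weight only if there are more than $K$ of them, which has probability at most $12/(tK)\le\xi^2$. The favorite is never omitted, so the omitted weights sum to at most $Y$. By Lemma~\ref{lem:tail}, they contribute at most
\[
\int_0^\infty\min\{\xi^2,(3B/s)^2\}\,ds=6B\xi\le12\xi .
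\]
Thus $\E\delta\le25\xi$. The bound on the fresh draws and~\eqref{eq:mass} also give $\gamma\le12+\xi\le13$.

If $\Gamma(K)=(Kk+1)^k$, then $v_c(S)$ and $v_{\bar c}(S)$ both lie in $[0,\tau\Gamma(K)]=[0,\xi^2]$ for every $S\in\mathcal S_K$. Otherwise $\Gamma(K)\ge\ln(2|\mathcal S_K|)$, and Lemma~\ref{lem:max} bounds the expected maximum by $\xi+\xi\gamma\le14\xi$.
\end{proof}

\subsection{Bounding the Optimum}

\begin{lemma}\label{lem:upper}
$\REV\le(1+O(\eps))\,(\REV(h)+1)$.
\end{lemma}

\begin{proof}
The valuations $v_w$ and $v_{h+c}$ differ by at most $\delta$ on every bundle. Apply Lemma~\ref{lem:discount} with $\Delta=2\delta$ to an optimal menu and take expectations. This gives
\[
\REV(h+c)\ge(1-\eps)(\REV-50\eps).
\]

Next, take an optimal menu for $h+c$, fix a value of $c$, and lower the price of each option $(\Lambda,p)$ by $v_c(\Lambda)$. The buyer $v_h$ now gets from each option exactly the utility that $v_{h+c}$ got before. Her payment is therefore smaller than that of $v_{h+c}$ by at most $\|c\|_1$. Since $h$ is independent of $c$, the new menu earns at most $\REV(h)$. Averaging over $c$ gives
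\[
\REV(h+c)\le\REV(h)+\gamma .
\]

It remains to show that $\gamma\le1+O(\eps)$. We have $V\ge\|c\|_1-\delta$, and $\|c\|_1$ has mean $\gamma$ and variance at most $\tau\gamma\le13\xi^2$. Hence $\E(\gamma-V)^+\le29\xi$. By Markov's inequality, the grand bundle sells at price $\gamma-\eps$ with probability at least $1-29\eps$. So $\gamma\le B+O(\eps)=1+O(\eps)$.
\end{proof}

\subsection{Selling the Heavy Hyperedges}

\begin{lemma}\label{lem:lower}
In time polynomial in $(2N+2)^K$ and the input length, one can compute $\REV(h)$ and a menu that earns at least $(1-\eps)(\REV(h)-78\eps)$ from the original buyer.
\end{lemma}

\begin{proof}
The vector $h$ takes at most $(N+1)^K$ values. The probability of each value is a product over the hyperedges, and so is easy to compute. Indeed, the positive coordinates must take their given weights. Every other weight must be non-heavy or, if $h$ has exactly $K$ positive coordinates, rank below all of them.

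Consider a truthful mechanism for $h$. Whenever it gives a bundle $S$ to the type $h$, give her instead
\[
\bigcup\{T\subseteq S:h(T)>0\}.
\]
This leaves her value unchanged and raises no other type's value for her option. The mechanism therefore stays truthful and keeps its revenue. Each type now receives one of at most $2^K$ bundles, all in $\mathcal S_K$. So $\REV(h)$ is the value of a linear program with at most $2^K$ probabilities and one payment per type, one incentive constraint per ordered pair of types, and one participation constraint per type. Solve it to obtain a menu.

Now raise the price of each option $(\Lambda,p)$ by $v_{\bar c}(\Lambda)\ge0$. The buyer $v_{h+\bar c}$ gets from each option the utility that $v_h$ got before, so she pays at least $\REV(h)$ in expectation. On every option of this menu,
\[
|v_w(\Lambda)-v_{h+\bar c}(\Lambda)|\le\delta+\max_{S\in\mathcal S_K}|v_c(S)-v_{\bar c}(S)| .
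\]
By Lemma~\ref{lem:split}, the right side has mean at most $39\xi$. Multiply all prices by $1-\eps$, and apply Lemma~\ref{lem:discount} with $\Delta$ equal to twice the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Output the menu of Lemma~\ref{lem:lower} if $\REV(h)\ge1$. Otherwise output the bundle price of Lemma~\ref{lem:bundle}, which earns at least $1$. The output earns at least $(1-O(\eps))\max\{\REV(h),1\}$. By Lemma~\ref{lem:upper}, $\REV\le(2+O(\eps))\max\{\REV(h),1\}$.

For the running time,~\eqref{eq:scales} gives $K_{j+1}=\lceil12\,\Gamma(K_j)/\xi^4\rceil$, and we use fewer than $1/\xi$ steps. The second bound in $\Gamma$ shows that $K$ is at most a function of $\eps$ and $k$. The first shows that $K\le\big(13\xi^{-4}\lceil\log_2(2N+2)\rceil\big)^{1/\xi}$ for every $k$. These give the two stated running times.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

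The factor $2$ cannot be improved, whether the seller is limited in computation or in menu size.

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1)$ there is a constant $k$ for which the following tasks are NP-hard: approximating $\REV$ within a factor $2-\eps$, and computing an explicit $(2-\eps)$-approximate menu. This holds for pure complements with independent weights, hyperedges of size at most $k$, and at most two values per weight.
\end{theorem}

\begin{theorem}\label{thm:menu}
For every $\eps\in(0,1)$ and infinitely many $m$, there is a buyer for whom every $(2-\eps)$-approximate menu of lotteries has $2^{\Omega(\eps^8m)}$ options. She has pure complements with independent two-point weights, all hyperedges are pairs, and the degree is $O(1/\eps^2)$.
\end{theorem}

Both proofs use the same kind of buyer. Let $b\ge0$ be a \emph{base} weight vector with independent coordinates. Let $Q\ge0$ be a fixed vector with $\|Q\|_1\le1$, and let $r\ge2$. Independently of everything else, each hyperedge $T$ has a \emph{spike} with probability $Q(T)/r$. Its weight is $b(T)+r$ if it has a spike, and $b(T)$ otherwise.

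\begin{lemma}\label{lem:spike}
The following hold for this buyer.
\begin{enumerate}
\item[(a)] Fix a menu and a value of $b$, and let $\Lambda$ be the lottery that $v_b$ chooses. The expected payment given $b$ is at most $1+v_b(\Lambda)-v_Q(\Lambda)+\|b\|_1/r$.
\item[(b)] Let $\mathcal F$ be a family of bundles, and let $q$ be the total $Q$-weight of the hyperedges that lie in no member of $\mathcal F$. For every $p\in[0,1]$,
\[
\REV\ge p\Pr\Big[\max_{S\in\mathcal F}v_b(S)\ge p\Big]+q-2/r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With no spike, the buyer pays at most $v_b(\Lambda)$. Suppose that she has spikes on a nonempty set $F$, which happens with probability at most $1/r$. The option chosen by $v_b$ gives her utility at least $r\sum_{T\in F}\Pr[T\subseteq\Lambda]$, and no option is worth more than $\|b\|_1+r|F|$. So she pays at most
\[
\|b\|_1+r\sum_{T\in F}\big(1-\Pr[T\subseteq\Lambda]\big).
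\]
The second term has unconditional mean $\|Q\|_1-v_Q(\Lambda)$, and (a) follows.

(b) Offer each member of $\mathcal F$ at price $p$, and offer $M$ at price $r$. The buyer pays at least $p$ whenever some member has base value at least $p$. If a hyperedge that lies in no member has a spike, then $v(M)-r\ge v(S)$ for all $S\in\mathcal F\cup\{\emptyset\}$, so she pays $r\ge p+(r-1)$. This event has probability at least $q/r-q^2/(2r^2)$, and $(r-1)(q/r-q^2/(2r^2))\ge q-2/r$.
\end{proof}

\subsection{Computation}

We reduce from Label Cover. An instance is a bipartite graph with sides $U$ and $Z$, an alphabet $\Sigma$, and a map $\pi_{uz}:\Sigma\to\Sigma$ for each edge $uz$. A labeling $\ell:U\cup Z\to\Sigma$ satisfies $uz$ if $\pi_{uz}(\ell(u))=\ell(z)$. By the PCP theorem and parallel repetition~\cite{ALMSS98,Raz98}, for every $s>0$ there is a fixed alphabet for which it is NP-hard to distinguish two cases. In the \emph{yes} case, some labeling satisfies all edges. In the \emph{no} case, every labeling satisfies at most an $s$ fraction of them.

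\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $r$ be a large integer and $s=r^{-9}$. The items are the pairs in $U\times\Sigma$ and one extra item $*$. We define two distributions $P$ and $Q$ over hyperedges $T$. They differ only in the second step.
\begin{enumerate}
\item Draw $z\in Z$ with probability proportional to its degree. Draw independent uniform neighbors $u_1,\dots,u_r$ of $z$.
\item Independently for each $a\in\Sigma$, draw a set $I_a\subseteq\{1,\dots,r\}$. Under $P$, it is the whole set with probability $1/r$ and is empty otherwise. Under $Q$, it is a uniformly random singleton.
\item Put $*$ in $T$, together with $(u_i,\sigma)$ for all $i$ and $\sigma$ such that $i\in I_{\pi_{u_iz}(\sigma)}$.
\item Add each item of $\{u_1,\dots,u_r\}\times\Sigma$ to $T$ independently with probability $r^{-2}$.
\end{enumerate}
Hyperedges have size at most $k=r|\Sigma|+1$, and both distributions can be listed in polynomial time. We use the buyer of Lemma~\ref{lem:spike}, with this $Q$ and the fixed base vector $b=P$. Note that $v_P(S)$ and $v_Q(S)$ are the probabilities that $T\subseteq S$ under $P$ and $Q$.

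\emph{The yes case.} Let $\ell$ satisfy all edges, and let $S$ consist of all items except the items $(u,\ell(u))$. Under $Q$, the set $I_{\ell(z)}$ is nonempty, so $T$ contains some $(u_i,\ell(u_i))$. Hence $v_Q(S)=0$. Under $P$, step 3 adds an item outside $S$ with probability $1/r$, and step 4 does so with probability at most $1/r$. Hence $v_P(S)\ge1-2/r$. Lemma~\ref{lem:spike}(b) with $\mathcal F=\{S\}$ gives $\REV\ge2-4/r$.

\emph{The no case.} We claim that
\begin{equation}\label{eq:no}
v_P(S)-v_Q(S)\le2/r\qquad\text{for every bundle }S.
\end{equation}
If $*\notin S$, both terms vanish. Otherwise let $R_u=\{\sigma:(u,\sigma)\notin S\}$. Condition on step 1, and put $A_i=\pi_{u_iz}(R_{u_i})$. There are three possibilities.

Suppose first that $|R_{u_i}|>r^3$ for some $i$. By step 4, $T\subseteq S$ has probability at most $(1-r^{-2})^{r^3}\le1/r$ under $P$.

Suppose next that the sets $A_i$ are pairwise disjoint. Step 3 stays inside $S$ exactly when $i\notin I_a$ for all $i$ and all $a\in A_i$. These conditions concern distinct letters $a$, so they are independent. Each has probability $1-1/r$ under both distributions. Step 4 is the same under both, so $T\subseteq S$ has the same probability under $P$ and $Q$.

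In the remaining possibility, there are $i\ne j$ with $|R_{u_i}|,|R_{u_j}|\le r^3$ and $A_i\cap A_j\ne\emptyset$. Let $\eta$ be the probability of this event for one fixed pair $i,j$. Label each $u\in U$ by a uniform element of $R_u$. Independently, label each $z\in Z$ by a uniform element of $\pi_{u'z}(R_{u'})$, where $u'$ is a uniform neighbor of $z$. Use arbitrary labels when these sets are empty. This labeling satisfies a uniform edge with probability at least $\eta r^{-6}$. So $\eta\le r^6s$, and the remaining possibility has probability at most $r^2\eta\le1/r$. Adding the three contributions proves~\eqref{eq:no}.

Lemma~\ref{lem:spike}(a) now gives $\REV\le1+3/r$ in the no case. Choose $r$ so that $(2-4/r)/(2-\eps)>1+3/r$. This proves that approximating $\REV$ is NP-hard.

Finally, suppose that we are given an explicit $(2-\eps)$-approximate menu. Find the lottery $\Lambda$ that $v_P$ chooses. In the yes case the menu earns more than $1+3/r$, so Lemma~\ref{lem:spike}(a) gives $v_P(\Lambda)-v_Q(\Lambda)>2/r$. In the no case,~\eqref{eq:no} rules this out. The menu thus distinguishes the two cases in polynomial time.
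\end{proof}

\subsection{Menu Size}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
Let $r\ge2$ be a power of two, and take the $r\times r$ Sylvester--Hadamard matrix. Its entries are $\pm1$, they sum to $r$, and its spectral norm is $\sqrt r$. In particular, the entries of any submatrix sum to at most $r^{3/2}$.

There are $n$ groups of items. Each group has one item for each row and one for each column, so $m=2rn$. Each row--column pair within a group is a hyperedge, so the degree is $r$. Call the pair \emph{red} if its matrix entry is $+1$, and \emph{blue} otherwise.

Let $a=2/(nr^2)$. A red pair has $Q(T)=0$. Its base weight is $2r/n$ with probability $r^{-3}$ and zero otherwise, so its mean is $a$. A blue pair has base weight zero and $Q(T)=a$. Writing $\bar b=\E b$, we have $\|\bar b\|_1=1+1/r$ and $\|Q\|_1=1-1/r$. A bundle selects a submatrix in each group, so
\begin{equation}\label{eq:discrepancy}
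v_{\bar b}(S)-v_Q(S)\le nar^{3/2}=2/\sqrt r\qquad\text{for every bundle }S.
\end{equation}

\emph{A large menu.} Let $\mathcal F$ consist of all bundles that take exactly one red pair from each group. No member contains a blue pair. The expected number of red pairs of positive weight in a group is $y=(r+1)/(2r^2)$. So a group has such a pair with probability at least $y-y^2/2\ge1/(2r)$. The best member of $\mathcal F$ gets base value $2r/n$ from each group that has one. By the law of large numbers, for large $n$ its base value is at least $1-1/r$ with probability at least $1-1/r$. Lemma~\ref{lem:spike}(b) gives
\[
\REV\ge(1-1/r)^2+(1-1/r)-2/r\ge2-5/r .
\]

\emph{Small menus.} Consider a menu with $D$ options, where $\ln(2D)\le n/r^3$. Apply Lemma~\ref{lem:max} to $b$, with $\tau=2r/n$ and $\xi=1/r$. Over the lotteries of the menu,
\[
\E\max_\Lambda|v_b(\Lambda)-v_{\bar b}(\Lambda)|\le4/r .
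\]
Together with Lemma~\ref{lem:spike}(a) and~\eqref{eq:discrepancy}, this bounds the revenue of the menu by $1+2/\sqrt r+6/r$.

For a suitable $r=O(1/\eps^2)$, the ratio of the two bounds exceeds $2-\eps$. A $(2-\eps)$-approximate menu must therefore have $\ln(2D)>n/r^3=m/(2r^4)$.
\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:discount}]
Let $v$ choose $(\Lambda,p)$ from the original menu, and let $v'$ choose $(\Lambda',(1-\eps)p')$ from the discounted one. Then
\[
v(\Lambda)-p\ge v(\Lambda')-p'\qquad\text{and}\qquad v'(\Lambda')-(1-\eps)p'\ge v'(\Lambda)-(1-\eps)p .
\]
Adding these gives $\eps(p-p')\le(v-v')(\Lambda)-(v-v')(\Lambda')\le\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
In a finite product probability space, a set of coordinates \emph{certifies} an event $\mathcal A$ at an outcome if every outcome that agrees with it on those coordinates lies in $\mathcal A$. By the van den Berg--Kesten--Reimer inequality~\cite{Rei00}, the probability that two disjoint sets of coordinates each certify $\mathcal A$ is at most $\Pr[\mathcal A]^2$.

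Take $\mathcal A=\{V\ge t/3\}$, so that $\Pr[\mathcal A]\le3B/t$. Any $F\subseteq E$ with $g(F)\ge t/3$ certifies $\mathcal A$, because $g(F)$ depends only on the signals in $F$ and $V\ge g(F)$. It suffices to find two disjoint such sets whenever $Y\ge t$.

If $X\ge t/3$, take $\{A\}$ and $E\setminus\{A\}$. Otherwise all weights are below $t/3$. Let $F$ be an inclusion-minimal set with $g(F)\ge t/3$. Subadditivity gives $g(F)<2t/3$, and then $g(E\setminus F)\ge V-g(F)>t/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
The maximum is over $2D$ variables of the form $Z=\sum_T\alpha_T(c(T)-\bar c(T))$, with fixed coefficients $|\alpha_T|\le1$. Let $s=\xi/\tau$. We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\mathrm{Var}(c(T))\le\tau\bar c(T)$. By independence, $\E e^{sZ}\le\exp(s^2\tau\|\bar c\|_1)$. Jensen's inequality gives $\exp(s\,\E\max Z)\le2D\exp(s^2\tau\|\bar c\|_1)$. Take logarithms and divide by $s$.
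\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bundle}]
An optimal bundle price $p^*$ lies between the least positive support point $a$ of the weights and the largest possible value of $V$. Try each $p=a(1+\eps)^j$ in this range. There are polynomially many of these.

Round each $\min\{w(T),p\}$ down to a multiple of $\eps p/|E|$, and let $\tilde V$ be the sum. It takes at most $|E|^2/\eps+1$ values, so its distribution can be computed by convolution. Since $\tilde V\le V$, the price $(1-\eps)p$ earns at least $(1-\eps)p\Pr[\tilde V\ge(1-\eps)p]$. Let $\beta$ be the largest of these lower bounds, and return the corresponding price.

The event $V\ge p$ implies $\tilde V\ge(1-\eps)p$. Taking the largest candidate $p\le p^*$ therefore shows that $\beta\ge\frac{1-\eps}{1+\eps}B\ge(1-2\eps)B$.
\end{proof}

\end{document}
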